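# The Price of Keeping Receiver Utilities Private in Multirate Multicast Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** The algorithms of Kar, Sarkar and Tassiulas maximize the total receiver utility of multirate multicast sessions without being told the utility functions. We determine how far this property can be strengthened towards differential privacy. For unicast sessions, privacy is known to cost almost nothing once link capacities are large. We show that this fails for multicast, however large the capacities are.

Consider $n$ receivers in groups of size at most $R$, with rates in $[0,1]$ and concave utilities of slope at most one. Allow an additive error $\alpha n$, and define the price of privacy as the factor lost in utility times the factor of extra bandwidth used. Let the privacy parameter be $\varepsilon\le1$. If $\alpha\le\min\{\varepsilon^3,1/2\}$, hiding each utility from the other receivers has price $\Omega(\min\{R,\varepsilon^{-1}\ln(1/\alpha)\})$. If $\alpha\le R^{-4}$, hiding it from the network's control plane has price $\Omega(\min\{R,\varepsilon^{-1}\sqrt{R\ln(1/\alpha)}\})$, for any number of rounds.

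For $\alpha\le\varepsilon$, we give an algorithm for arbitrary multicast trees that attains the first bound within a constant factor and the second within a factor $O(\ln(1/\alpha))$. It requires $n$ to be polynomially large in $R$, $1/\alpha$ and the number of links, and it meets the link constraints with high probability.

## I. INTRODUCTION

In a multirate multicast session, each receiver gets a layered signal at its own rate, and a link carries only the largest rate needed downstream. Kar, Sarkar and Tassiulas [15] showed how to choose these rates so as to maximize the sum of the receiver utilities. Later algorithms reduced the overhead [16] and moved the control into the network [18].

One attraction of the approach in [15] is that a utility function never leaves its receiver. This does not make the function secret, and [15] does not claim that it does. A receiver's response to a price reveals its marginal utility to the network, and its interest in a programme affects the rates of its neighbors. It is natural to ask whether the algorithms can be modified so that these leaks are provably small, in the sense of differential privacy [4].

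For unicast sessions they can. Hsu, Huang, Roth and Wu [10] showed that dual decomposition with noisy price updates solves separable convex programs almost optimally under joint differential privacy [17]. For packing problems with $n$ agents and $L$ resources, Huang and Zhu [11], [12] showed that a supply of about $\sqrt L/(\alpha\varepsilon)$ per resource is necessary and sufficient for additive error $\alpha n$. The obstacles found in that work disappear when capacities are large. The algorithms of [15] are also dual methods, so one might expect the same for multicast.

In this paper we show that multicast instead suffers a multiplicative loss at all large capacities. Under the assumptions stated in the abstract, the price of privacy from other receivers is

$$\Theta\big(\min\{R,\ \varepsilon^{-1}\ln(1/\alpha)\}\big).$$

The lower bound holds on a single link, against one observer who sees only its own rate. The upper bound holds on arbitrary trees, against all other receivers together. For fixed $R$ and $\varepsilon$, the lower bound tends to exactly $R$ as $\alpha\to0$. This is the cost of sending every receiver a separate stream, so in the worst case privacy removes the entire gain of multicasting. If the control messages must also be private and $\alpha\le R^{-4}$, the price is polynomial in $R$.

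The closest work we know concerns private facility location [8]. On hierarchically separated trees, its approximation ratio is bounded in terms of $\varepsilon$ alone when there is a trusted curator [5], and is of order $n^{1/4}$ for non-interactive local protocols [3]. That problem has neither link capacities nor rates, and those bounds do not imply ours.

Our lower bounds rest on two known phenomena. One is the decay of privacy over a group of individuals [4]. The other is the square-root error of locally private counting [2], [13]. The matching algorithm takes more work, because it must avoid any further loss from the depth of the trees, the number of layers, or the range of utility values. It borrows the following ideas:

- Rates are computed from public announcements, as in [9].
- A sample chooses a backbone to which others attach, as in [7].
- Subsampling turns one-sided privacy into two-sided privacy, as in [6].
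- Prices are learned from randomly ordered arrivals, as in [1].

Section II states the problem, and Section III describes the example behind the lower bounds. These are proved in Sections IV and V. Sections VI and VII give the algorithm, and Section VIII concludes.

## II. PROBLEM STATEMENT

### A. The Optimization Problem

A network has $L$ links, and link $l$ has capacity $c_l$. Group $m$ has a fixed tree and a set $R_m$ of at most $R$ receivers. There are $n$ receivers in all. Links of infinite capacity are contracted, so several receivers may share a node. Let $S_l$ be the set of receivers using link $l$. The problem of [15] is

$$\mathbf P:\quad \max\sum_r U_r(x_r)\quad\text{subject to}\quad \mathrm{load}_l(x):=\sum_m\ \max_{r\in S_l\cap R_m}x_r\le c_l\quad\forall l .$$

We denote its value by OPT.

*Assumption 1 (Normalization):* Rates lie in $[0,1]$. Each $U_r$ is concave and nondecreasing, with $0\le U_r(x)\le x$.

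### B. Terminology

The network and the groups are public, and the utility profile $(U_r)$ is private. A *mechanism* maps a profile to a random rate vector.

A random output $Y$ is *$(\varepsilon,\delta)$-private for $r$* if

$$\Pr(Y\in E)\le e^{\varepsilon}\,{\Pr}'(Y\in E)+\delta$$

for every event $E$ and every two profiles that differ only in $U_r$. We omit $\delta$ when it is zero. We use three notions of privacy, in increasing order of strength.

1. A mechanism is *marginally private* [14] if $x_{r'}$ is private for $r$ whenever $r'\ne r$.
2. It is *jointly private* [17] if the vector $(x_{r'})_{r'\ne r}$ is private for $r$, for every $r$.
3. It is *locally private* if it has the following form. The receivers and the network exchange messages for any number of rounds. A receiver's messages and final rate depend only on the transcript so far, its utility and its own random bits. The network's messages depend only on the transcript and its own random bits. The whole transcript is $\varepsilon$-private for every $r$.

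In the third notion, all feedback counts as part of the transcript. Only the final rates are exempt.

### C. The Price of Privacy

Let $\beta,\rho\ge1$ and $0<\alpha<1$. A mechanism has *guarantee* $(\beta,\rho,\alpha)$ on a network if, for every profile,

$$\mathbb E\,\mathrm{load}_l(x)\le\beta c_l\quad\forall l,\qquad \mathbb E\sum_rU_r(x_r)\ge \frac{\mathrm{OPT}}{\rho}-\alpha n. \tag{1}$$

Its *price* is $\beta\rho$. The product is the natural measure because, by concavity, scaling all rates down trades bandwidth for utility. Without privacy, the price is 1.

## III. LOWER BOUND APPROACH

### A. The Example

Take one link shared by $M$ groups of $G$ receivers each, so that $n=GM$. Fix $0<\pi\le1/2$ and $0<k\le G$, and let the capacity be $c=\pi M$.

A receiver is either *keen*, with utility $U^+(x)=x-\alpha x^2/2$, or *indifferent*, with utility $\alpha U^+(x)$. Both functions are increasing, smooth and strongly concave, as [15] requires.

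We draw the groups independently. With probability $\pi$ a group is *popular*, and each member is keen independently with probability $k/G$. Otherwise exactly one member, chosen uniformly, is keen.

An optimal allocation can spend the capacity on the popular groups. A mechanism that cannot recognize them spends it on lone receivers. To make this precise, we define two expected rates for each receiver $r$, with all other groups drawn as above:

- $f_r$ is the expected rate of $r$ when it is the only keen member of its group.
- $F_r$ is the expected rate of $r$ given that it is keen and its group is popular.

### B. The Basic Inequality

*Lemma 1:* Let $c\ge\alpha^{-2}$. Suppose a mechanism has guarantee $(\beta,\rho,\alpha)$ and satisfies $F_r\le Af_r+B$ for all $r$, where $A,B\ge0$. Then

$$\frac{(1-\alpha)k}{\rho}\le\beta(1+2\pi kA)+kB+\frac{2\alpha G}{\pi}. \tag{2}$$

*Proof:* The number $N$ of popular groups has mean $c$ and variance at most $c$. Hence

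$$\mathbb E\min\{N,c\}=c-\tfrac12\mathbb E|N-c|\ge c-\tfrac12\sqrt c\ge(1-\alpha/2)c .$$

Giving the rate $\min\{1,c/N\}$ to all members of popular groups, and zero to the others, is feasible. Since $U^+(x)\ge(1-\alpha/2)x$, we get $\mathbb E\,\mathrm{OPT}\ge(1-\alpha)kc$.

Put $\Phi=G^{-1}\sum_r f_r$. The keen members of the unpopular groups alone create an expected load of $(1-\pi)\Phi$. Thus $(1-\pi)\Phi\le\beta c$, and in particular $\Phi\le2\beta c$.

Indifferent receivers contribute at most $\alpha n$ to the utility. The expected total utility is therefore at most

$$(1-\pi)\Phi+\frac{\pi k}{G}\sum_rF_r+\alpha n\ \le\ \beta c+2\pi kA\beta c+kBc+\alpha n .$$

Compare this with (1), substitute $n=Gc/\pi$, and divide by $c$. ∎

### C. Interpretation

In the dual algorithms of [15], a receiver responds to link prices $p$ and to prices $q$ internal to its group. On a large link, $p$ reflects many users and tolerates noise. This is why unicast can be made private. The prices $q$ may reflect only a few receivers, however large the network is. Accordingly, the capacity cancels in (2).

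## IV. PRIVACY FROM OTHER RECEIVERS

We first apply Lemma 1 under the weakest notion of privacy. The mechanism may be run by a trusted party that knows every utility.

*Theorem 1:* Let $\varepsilon>0$ and $0\le\delta\le\alpha$. Let $k$ be a positive integer with

$$\zeta:=k\sqrt{\alpha e^{\varepsilon k}}\le\tfrac12 .$$

For every multiple $n\ge\alpha^{-3}$ of $k$, there is a one-link network with $n$ receivers in groups of size $k$ on which every $(\varepsilon,\delta)$-marginally private mechanism with guarantee $(\beta,\rho,\alpha)$ satisfies

$$\beta\rho\ge \frac{k}{1+8\zeta}.$$

*Proof:* Take $G=k$ and $\pi=\sqrt{\alpha e^{-\varepsilon k}}$. Then $\pi\le\zeta\le1/2$, and

$$\pi ke^{\varepsilon k}=\frac{\alpha k}{\pi}=\zeta,\qquad c=\frac{\alpha n}{\zeta}\ge\alpha^{-2}.$$

Since $\mathbb E x_r=\int_0^1\Pr(x_r>t)\,dt$, changing the utility of one other receiver raises $\mathbb Ex_r$ to at most $e^\varepsilon\mathbb Ex_r+\delta$. Make the other $k-1$ members of the group of $r$ keen one at a time. This gives

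$$F_r\le e^{\varepsilon k}f_r+ke^{\varepsilon k}\delta .$$

Lemma 1 now yields

$$\frac{(1-\alpha)k}{\rho}\le\beta(1+2\zeta)+\zeta^2+2\zeta\le\beta(1+5\zeta).$$

Finally, $\alpha\le\zeta^2$, and $(1-\zeta^2)(1+8\zeta)\ge1+5\zeta$ for $\zeta\le1/2$. ∎

*Corollary 1:* Let $\delta\le\alpha$. On one-link networks of arbitrarily large capacity, with groups of size at most $R$, the worst-case price of $(\varepsilon,\delta)$-marginal privacy satisfies the following bounds.

(a) For fixed $R$ and any fixed $\varepsilon$, it is at least $(1-o(1))R$ as $\alpha\to0$.

(b) If $\varepsilon\le1$ and $\alpha\le\varepsilon^3$, it is at least $\frac1{120}\min\{R,\varepsilon^{-1}\ln(1/\alpha)\}$.

*Proof:* For (a), take $k=R$. For (b), take $k=\min\{R,\lfloor\ln(1/\alpha)/(12\varepsilon)\rfloor\}$. If $k=0$, the claim follows from $\beta\rho\ge1$. Otherwise

$$\zeta\le\tfrac1{12}\ln(1/\alpha)\,\alpha^{-1/3+1/2-1/24}=\tfrac1{12}\,\alpha^{1/8}\ln(1/\alpha)\le\frac{8}{12e}<\frac12 .$$

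Thus $\beta\rho\ge k/5$, and rounding down loses at most a factor of two. ∎

Small groups are not essential to the example. Take any number of copies of the link leaving a common source, and merge the copies of each group. The constraints do not change, so the same proof applies after summing over the links.

## V. PRIVACY FROM THE NETWORK

Without a trusted party, every member of a group adds noise, including the indifferent ones. A much larger set of keen receivers can then go unnoticed.

*Theorem 2:* Let $\varepsilon\le1$, $R\ge2$ and $\alpha\le R^{-4}$. For every multiple $n\ge\alpha^{-3}$ of $R$, there is a one-link network with $n$ receivers in groups of size $R$ on which every $\varepsilon$-locally private mechanism with guarantee $(\beta,\rho,\alpha)$ satisfies

$$\beta\rho\ge\frac1{28}\min\Big\{R,\ \frac{\sqrt{R\ln(1/\alpha)}}{\varepsilon}\Big\}.$$

*Proof:* Take

$$G=R,\qquad \pi=\alpha R,\qquad k=\min\Big\{R,\frac{\sqrt{R\ln(1/\alpha)}}{4\varepsilon}\Big\},\qquad \kappa=\frac kR .$$

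Then $\pi\le1/2$ and $c=\alpha n\ge\alpha^{-2}$.

The probability of a transcript $\tau$ factors as $g_0(\tau)\prod_r g_r(\tau,U_r)$, where $g_r$ is the probability that the random bits of $r$ are consistent with its messages. (For real-valued messages, read densities.) For the same reason, the conditional mean of $x_r$ given $\tau$ depends only on $\tau$ and $U_r$.

Fix $r$, and let $\bar x(\tau)\in[0,1]$ be this conditional mean when $r$ is keen. Let $\mathbb E_0$ denote expectation when $r$ is the only keen member of its group. For each other member $r'$, put

$$\xi_{r'}(\tau)=\frac{g_{r'}(\tau,U^+)}{g_{r'}(\tau,\alpha U^+)}-1 .$$

By privacy, all profiles have the same possible transcripts, and $|\xi_{r'}|\le e^\varepsilon-1\le2\varepsilon$. The factorization gives

$$f_r=\mathbb E_0\,\bar x,\qquad F_r=\mathbb E_0\,\Gamma\bar x,\qquad\text{where}\quad\Gamma=\prod_{r'}(1+\kappa\xi_{r'}).$$

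For any set $Q$ of other members, $\prod_{r'\in Q}(1+\xi_{r'})$ is a likelihood ratio, so it has mean 1 under $\mathbb E_0$. By inclusion and exclusion, $\mathbb E_0\prod_{r'\in Q}\xi_{r'}=0$ for every nonempty $Q$. This holds however many rounds the protocol uses. Therefore

$$\mathbb E_0\Gamma^2\le\mathbb E_0\prod_{r'}\big(1+4\varepsilon^2\kappa^2+2\kappa\xi_{r'}\big)=(1+4\varepsilon^2\kappa^2)^{R-1}\le e^{4\varepsilon^2k^2/R}\le\alpha^{-1/4}.$$

For any $A>0$ we have $\Gamma\bar x\le A\bar x+\Gamma^2/A$. Taking $A=k\alpha^{-1/4}$ gives $F_r\le Af_r+1/k$. Moreover, $\pi kA\le\alpha^{3/4}R^3\le1$.

Lemma 1 yields $(1-\alpha)k/\rho\le3\beta+3\le6\beta$. Since $\alpha\le1/16$, we conclude that $\beta\rho\ge k/7$. ∎

## VI. A PRIVATE ALGORITHM FOR ONE GROUP

We now show that these bounds are nearly attained on arbitrary trees. As in [15], link prices separate $\mathbf P$ into one profit maximization problem for each group. This section treats a single group $m$ at fixed public prices $p_l\ge0$.

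Assume $\varepsilon\le1$ and $\alpha\le\min\{\varepsilon,1/3\}$. Let $J=\lceil\log_2(1/\alpha)\rceil$ and $z_j=2^{-j}$. A parameter $K\ge1$ will be fixed in Lemma 3.

We write $\mathrm{Lap}(\sigma)$ for the distribution with density $e^{-|t|/\sigma}/(2\sigma)$. A shift by $s$ changes this density by a factor of at most $e^{|s|/\sigma}$. If $X\sim\mathrm{Lap}(\sigma)$ and $|a|\sigma\le1/2$, then

$$\mathbb Ee^{aX}=(1-a^2\sigma^2)^{-1}\le e^{2a^2\sigma^2}. \tag{3}$$

### A. Cells

Let $d(v)$ be the total price of the path from the source to $v$. For a set $Q$ of receivers, let $\mathcal T(Q)$ be the union of their paths, and let $p(Q)$ be its total price.

For each *scale* $i\in\{0,\dots,J\}$, put $\lambda_i=K2^{-i}$. Given a receiver $r$ and an integer $h$ with $1\le h\le d(r)/\lambda_i$, let $v$ be the first node on the path to $r$ with $d(v)\ge(h-1)\lambda_i$. We call $(i,h,v)$ a *cell*, and say that $r$ *covers* it. A set of receivers covers the cells that its members cover.

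If $d(r)\ge\lambda_i$, the *home cell* of $r$ at scale $i$ is the cell it covers with $h=\lfloor d(r)/\lambda_i\rfloor$. Its node $v$ satisfies

$$d(r)-d(v)<2\lambda_i. \tag{4}$$

### B. The Algorithm

The algorithm uses a weight $b_r$ for each receiver, and a noise term $\nu_j(C)$ for each cell $C$ in each stage $j$. These are specified below. Initially every receiver is waiting.

For $j=0,1,\dots,J$ do:

*Step 1:* Each waiting receiver $r$ finds the scale $i$, if any, with $2^{-i}\le U_r(z_j)/z_j<2^{1-i}$. If there is one and $d(r)<\lambda_i$, it takes the rate $z_j$ and stops waiting. If there is one and $d(r)\ge\lambda_i$, it *bids* $2^{-i}b_r$ in its home cell at that scale.

*Step 2:* For $Q\subseteq R_m$, let $W_j(Q)$ be the sum of this stage's bids in the cells covered by $Q$. Let $D_j(Q)$ be the sum of $2^{-i}\nu_j(C)$ over those cells $C=(i,h,v)$. Announce a set $Q_j$ that maximizes

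$$W_j(Q)+D_j(Q)-2p(Q),$$

with ties broken in a fixed order.

*Step 3:* Each receiver that bid in a cell covered by $Q_j$ takes the rate $z_j$ and stops waiting. This applies even if its bid was zero.

Receivers still waiting at the end get rate zero. Note that $x_r$ is a function of $U_r$ and the announcements alone.

*Joint version.* Let $\mu=\varepsilon/8$. A trusted party draws the weights once and independently, with $b_r=1/\mu$ with probability $\mu$, and $b_r=0$ otherwise. The $\nu_j(C)$ are independent $\mathrm{Lap}(1/\mu)$ variables. Only the sets $Q_j$ are published.

*Local version.* Let $b_r=1$ and $\sigma=4(J+1)/\varepsilon$. In every stage, each receiver publishes one number for each scale: the indicator that it bids at that scale, plus independent $\mathrm{Lap}(\sigma)$ noise. For a cell $C$ of scale $i$, $\nu_j(C)$ is the sum of the scale-$i$ noises of all receivers whose home cell is $C$. Step 2 can then be carried out from the published numbers.

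### C. Privacy

A direct analysis of the joint version would charge a receiver for all $J+1$ stages. The next lemma charges it for only one.

*Lemma 2:* In both versions, the published data are $(\varepsilon/2)$-private for every $r$, and

$$\mathbb E[b_rU_r(x_r)]\le3\,\mathbb E\,U_r(x_r). \tag{5}$$

*Proof:* In the local version, given the earlier messages, changing $U_r$ changes at most two indicators in each stage. The privacy loss is at most $2(J+1)/\sigma=\varepsilon/2$, and (5) is trivial.

In the joint version, fix the other weights and a sequence $(Q_0,\dots,Q_J)$. Let $P_1$ and $P_0$ be its probabilities when $b_r=1/\mu$ and when $b_r=0$. The earlier announcements determine who bids where, and the noise is fresh in each stage. Thus $P_1$ and $P_0$ are products with one factor for each stage. There are three kinds of stage.

- If $r$ does not bid, the two factors are equal.
- Suppose $r$ bids in a cell that $Q_j$ does not cover. Setting its bid to zero leaves the score of $Q_j$ unchanged and raises no other score. The factor in $P_1$ is therefore at most the factor in $P_0$.
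- Suppose $r$ bids in a cell that $Q_j$ covers. Its bid is equivalent to shifting one noise term by $1/\mu$, so the ratio of the factors is at most $e$.

The third kind occurs at most once, because $r$ then stops waiting. Hence $P_1\le eP_0$, and

$$(1-\mu)P_0\le(1-\mu)P_0+\mu P_1\le(1+2\mu)P_0 .$$

Now $P_0$ does not depend on $U_r$, and $(1+2\mu)/(1-\mu)\le e^{4\mu}=e^{\varepsilon/2}$. Averaging over the other weights proves privacy.

Let $a_1$ and $a_0$ be the means of $U_r(x_r)$ given $b_r\ne0$ and given $b_r=0$. The inequality $P_1\le eP_0$ gives $a_1\le ea_0$. Hence

$$\mathbb E[b_rU_r(x_r)]=a_1\le e\big((1-\mu)a_0+\mu a_1\big),$$

which proves (5). ∎

### D. The Effect of the Noise

Step 2 compares exponentially many sets. We show that the noise in all of them can be charged to their prices. Define

$$\text{joint version:}\quad\Lambda=\ln\frac1\alpha,\qquad\varphi=\frac\mu2;$$

$$\text{local version:}\quad\Lambda=\ln\frac R\alpha,\qquad\varphi=\frac1\sigma\min\Big\{\frac12,\sqrt{\frac\Lambda R}\Big\}.$$

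*Lemma 3:* Let $K=C_0\Lambda/\varphi$, where $C_0$ is a sufficiently large absolute constant. For each stage $j$ there is a random variable $Z_j\ge0$, with $\mathbb EZ_j\le\alpha|R_m|$, such that

$$|D_j(Q)|\le p(Q)+Z_j\qquad\forall Q\subseteq R_m .$$

*Proof:* Let $r$ be a receiver, and let $s$ be a multiple of $\lambda_J$ with $0\le s<d(r)$. The *block* $(r,s)$ consists of the cells $(i,h,v)$ covered by $r$ with $(h-1)\lambda_i\ge s$. Its *length* is $\ell=d(r)-s$. Its *noise* is $\Delta=\sum2^{-i}\nu_j(C)$, summed over its cells. Put

$$Z_j=\sum_{\text{blocks}}(|\Delta|-\ell)^+ .$$

*Decomposition.* Add the members of $Q$ in order of decreasing $d$. The first member covers its block with $s=0$, or nothing.

Consider a later member $r$, and let $u$ be the last node of its path that lies on an earlier path. Let $(i,h,v)$ be a cell covered by $r$. If $(h-1)\lambda_i\le d(u)$, then $v$ is at or above $u$. An earlier member $r'$ then has $v$ on its path and has $d(r')\ge d(r)$, so it covers the cell already. If $(h-1)\lambda_i>d(u)$, then $v$ is strictly below $u$, and the cell is new.

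Thus the new cells, if any, form the block $(r,s)$, where $s$ is the least multiple of $\lambda_J$ exceeding $d(u)$. Its length is at most the price of the new links. The cells covered by $Q$ are therefore partitioned into blocks of total length at most $p(Q)$. This proves the inequality.

*One block.* A block of length $\ell$ has at most $\ell/\lambda_i$ cells of scale $i$. Hence only scales with $2^{-i}\le w:=\min\{1,\ell/K\}$ occur in it. Put

$$\theta=\frac\varphi w,\qquad \chi=\frac{\ell}{Kw}=\max\Big\{1,\frac\ell K\Big\}.$$

The choice of $\varphi$ makes (3) applicable to every Laplace variable in $\pm\theta\Delta$. In the joint version,

$$\ln\mathbb Ee^{\pm\theta\Delta}\le\sum_{i:\,2^{-i}\le w}\frac{\ell}{K2^{-i}}\cdot2\Big(\frac{2^{-i}}{2w}\Big)^2\le\chi .$$

In the local version, each receiver contributes at most one variable at each scale, so

$$\ln\mathbb Ee^{\pm\theta\Delta}\le2R(\varphi\sigma)^2\sum_{i:\,2^{-i}\le w}\Big(\frac{2^{-i}}w\Big)^2\le3\Lambda .$$

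Both bounds are at most $3\Lambda\chi$, while $\theta\ell=C_0\Lambda\chi$. Using $t^+\le e^{\theta t}/\theta$, we obtain

$$\mathbb E(|\Delta|-\ell)^+\le\frac2\varphi\,e^{-(C_0-3)\Lambda\chi}.$$

*All blocks.* For each receiver and each integer $k\ge1$, at most $2^J$ blocks have length in $((k-1)K,kK]$. These blocks have $\chi\ge k/2$. Hence

$$\mathbb EZ_j\le|R_m|\,\frac{2^{J+1}}{\varphi}\sum_{k\ge1}e^{-(C_0-3)\Lambda k/2}.$$

Since $\varepsilon\ge\alpha$ and $\Lambda\ge1$, both $2^{J+1}$ and $1/\varphi$ are $e^{O(\Lambda)}$. For large $C_0$, the right side is at most $e^{-\Lambda}|R_m|\le\alpha|R_m|$. ∎

The resulting values of $K$ are

$$K=O\big(\varepsilon^{-1}\ln(1/\alpha)\big)\quad\text{(joint)},\qquad K=O\big(\varepsilon^{-1}\Lambda^{3/2}\sqrt{R+\Lambda}\big)\quad\text{(local)}. \tag{6}$$

### E. The Group Profit

Each served receiver has a *spur*. If it is served in Step 1, the spur is its whole path. If it is served in Step 3, the spur is the part of its path below the node of the cell in which it bid. In that case the rest of its path lies in $\mathcal T(Q_j)$.

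The group's load on link $l$ is therefore at most its *reservation*

$$y_l=\sum_{j:\ l\in\mathcal T(Q_j)}z_j+\sum_{r:\ l\text{ in the spur of }r}x_r\ \le\ 3|R_m| .$$

*Lemma 4:* Let $V=\sum_{r\in R_m}U_r(x_r)$. Let $x^*$ be any fixed rate vector for the group, with total utility $V^*$ and link loads $y^*$. Then

$$\mathbb E\Big[11V-\frac{p\cdot y}{K}\Big]\ge V^*-24\,p\cdot y^*-9\alpha|R_m| . \tag{7}$$

*Proof:* Write $V_b=\sum_r b_rU_r(x_r)$ and $H=\sum_jz_j\,p(Q_j)$. Let $O_j=\{r:z_j/2<x_r^*\le z_j\}$.

A link $l$ lies in $\mathcal T(O_j)$ only if $z_j<2y_l^*$. Hence $\sum_jz_j\,p(O_j)\le4\,p\cdot y^*$. Every bidder counted in $W_j(Q_j)$ is served in stage $j$, so $\sum_jz_jW_j(Q_j)\le V_b$.

By Lemma 3 and the choice of $Q_j$,

$$W_j(Q_j)-p(Q_j)\ge W_j(O_j)-3p(O_j)-2Z_j .$$

Multiplying by $z_j$ and summing gives

$$V_b-H\ge\sum_jz_jW_j(O_j)-12\,p\cdot y^*-2\sum_jz_jZ_j. \tag{8}$$

For $r\in O_j$, at least one of the following holds:

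- $x_r\ge z_j$, so that $U_r(x_r^*)\le U_r(x_r)$.
- $r$ has no scale in stage $j$, so that $U_r(x_r^*)\le\alpha$.
- $r$ bids in stage $j$ at some scale $i$. Then $U_r(x^*_r)\le2z_j2^{-i}$, and $O_j$ covers the cell, because $r$ covers its own home cell.

A receiver in no $O_j$ has $U_r(x_r^*)\le\alpha$. Therefore

$$\sum_rb_rU_r(x_r^*)\le V_b+\alpha\sum_rb_r+2\sum_jz_jW_j(O_j). \tag{9}$$

Combining (8) and (9), we get

$$3V_b-2H\ge\sum_rb_rU_r(x_r^*)-\alpha\sum_rb_r-24\,p\cdot y^*-4\sum_jz_jZ_j .$$

Take expectations, using $\mathbb Eb_r=1$, (5) and Lemma 3. This gives

$$\mathbb E[9V-2H]\ge V^*-24\,p\cdot y^*-9\alpha|R_m| .$$

By Step 1 and (4), a receiver served in stage $j$ at scale $i$ has a spur that costs at most $2\lambda_iz_j\le2KU_r(x_r)$. Thus $p\cdot y\le H+2KV$, and so $p\cdot y/K\le2H+2V$. This proves (7). ∎

For small groups we use a simpler rule with $K=R$. Each receiver maximizes $U_r(x)-x\,d(r)/R$, its spur is its whole path, and nothing is published. Then

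$$V-\frac{p\cdot y}R\ge V^*-\frac1R\sum_rx_r^*d(r)\ge V^*-p\cdot y^*,$$

so (7) holds again.

## VII. PRIVATE PRICE UPDATES

It remains to find the prices. We use a projected subgradient step, as in [15], but apply each price vector to a fresh batch of groups. Each group is then processed only once.

### A. The Algorithm

Use whichever rule of Section VI has the smaller $K$, and put

$$\gamma=\frac{\alpha}{RL},\qquad T=\Big\lceil\frac{2500}{\gamma^2}\Big\rceil,\qquad\eta=\frac{\alpha T}{1250\,Ln}.$$

No load exceeds $n$, so we may assume $c_l\le n$. Links with $c_l<\gamma n$ are closed permanently and take no further part. Receivers behind a closed link get rate zero and are left out of their group.

Assign each group independently and uniformly to one of $T$ batches. Start with $p^{(1)}=0$. For $t=1,\dots,T$ do:

*Step 1:* For this batch, also close the links with $p_l^{(t)}>R$. Run the rule of Section VI on each group of the batch at prices $p^{(t)}$.

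*Step 2:* Let $y^{(t)}$ be the total reservation of the batch. Publish $y^{(t)}+e^{(t)}$, where $e^{(t)}$ is noise. In the joint version, the $e_l^{(t)}$ are independent $\mathrm{Lap}(2L/\varepsilon)$ variables. In the local version, each receiver publishes its spur load on each link plus such a variable, and $e_l^{(t)}$ is the sum of these variables.

*Step 3:* Update the prices by

$$p_l^{(t+1)}=\big[p_l^{(t)}+\eta g_l^{(t)}\big]^+,\qquad g_l^{(t)}=\frac{y_l^{(t)}+e_l^{(t)}}K-\frac{49c_l}T. \tag{10}$$

### B. The Guarantee

*Theorem 3:* There is an absolute constant $C$ with the following property. Let $\varepsilon\le1$ and $\alpha\le\min\{\varepsilon,1/2\}$. Consider any network with $L$ links, groups of size at most $R$, and $n\ge(RL/\alpha)^C$ receivers, under Assumption 1. Put

$$K_1=\min\Big\{R,\frac{\ln(1/\alpha)}\varepsilon\Big\},\qquad K_2=\min\Big\{R,\frac{\sqrt R\,\ln^{3/2}(R/\alpha)}\varepsilon\Big\}.$$

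There are $\varepsilon$-jointly private mechanisms with guarantees $(CK_1,11,\alpha)$ and $(1,CK_1,\alpha)$. There are $\varepsilon$-locally private mechanisms with the same guarantees, with $K_2$ in place of $K_1$. In each case, all links satisfy $\mathrm{load}_l(x)\le\beta c_l$ with probability at least $1-n^{-1/2}$.

*Proof:* We analyze the algorithm above, and rescale $\alpha$ at the end.

*Privacy.* Given the earlier published data, only two steps depend on $U_r$. The first is the run on the group of $r$, which is $(\varepsilon/2)$-private by Lemma 2. The second is the report of that batch's reservation. Given the announcements, $U_r$ affects only the spur loads of $r$, by at most $L$ in $\ell_1$ norm. This step is therefore $(\varepsilon/2)$-private as well.

Hence the published data are $\varepsilon$-private for $r$. Every rate is a function of these data and the receiver's own utility, which gives the stated privacy in both versions.

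*A good event.* Let $x^*$ be an optimal solution of $\mathbf P$, with the rates behind permanently closed links set to zero. The receivers behind link $l$ have total utility at most $Rc_l$. Thus $x^*$ has utility at least $\mathrm{OPT}-\alpha n$.

Let $\mathcal E$ be the event that, for all batches $t$ and all remaining links $l$:

- the load of $x^*$ on $l$ from batch $t$ is at most $2c_l/T$;
- batch $t$ has at most $2n/T$ receivers;
- $|e_l^{(t)}|\le\gamma n/T$.

There are at most $3LT$ conditions. Each fails only if a variable of variance at most $8RL^2n/\varepsilon^2$ deviates from its mean by $\gamma n/T$. For large $C$, Chebyshev's inequality gives

$$\Pr(\mathcal E^c)\le\frac{24RL^3T^3}{\varepsilon^2\gamma^2n}\le n^{-1/2}\le\gamma .$$

Condition on an assignment to batches and on noises $e^{(t)}$ for which $\mathcal E$ holds. Then $|g_l^{(t)}|\le50n/T$. The randomness used within batch $t$ remains independent of $p^{(t)}$, so (7) applies.

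*Loads.* A price rises by at most $50\eta n/T\le1$ in one step. It falls whenever it exceeds $R$, since the link is then closed. Hence all prices stay at most $2R$. By (10),

$$\sum_tg_l^{(t)}\le \frac{p_l^{(T+1)}}\eta\le\frac{2R}\eta\le\gamma n .$$

Since $\gamma n\le c_l$, it follows that $\mathrm{load}_l(x)\le\sum_ty_l^{(t)}\le51Kc_l$.

*Utility.* Consider a group in batch $t$ and a link with $p_l^{(t)}>R$. Setting the comparison rates behind that link to zero loses at most $Ry_l^*$ in utility, and saves at least $p_l^{(t)}y_l^*$ in cost. This does not decrease the right side of (7). So (7) holds with $x^*$ as the comparison vector, despite the closed links.

On $\mathcal E$, the quantity $y_l^{(t)}/K$ minus 24 times the batch load of $x^*$ is at least $g_l^{(t)}$. Summing (7) over all groups therefore gives

$$11\,\mathbb E\sum_rU_r(x_r)\ge\mathrm{OPT}-10\alpha n+\mathbb E\sum_tp^{(t)}\cdot g^{(t)} .$$

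From (10),

$$\|p^{(t+1)}\|^2\le\|p^{(t)}\|^2+2\eta\,p^{(t)}\cdot g^{(t)}+\eta^2\|g^{(t)}\|^2 .$$

Summing over $t$, we obtain

$$\sum_tp^{(t)}\cdot g^{(t)}\ge-\frac\eta2\,TL\Big(\frac{50n}T\Big)^2=-\alpha n .$$

*Conclusion.* Remove the conditioning, using $\Pr(\mathcal E^c)\le\gamma$ and the fact that OPT and all loads are at most $n$. The expected load on link $l$ is at most $52Kc_l$, and the expected utility is at least $(\mathrm{OPT}-12\alpha n)/11$.

Running the algorithm with $\alpha/12$ gives the guarantee $(52K,11,\alpha)$. Dividing all rates by $52K$ gives $(1,572K,\alpha)$, by concavity. Finally, (6) and the rule for small groups give $K=O(K_1)$ in the joint version and $K=O(K_2)$ in the local version. ∎

For $\alpha\le\min\{\varepsilon^3,1/2\}$, Corollary 1 and Theorem 3 show that the worst-case price on large networks is $\Theta(K_1)$. This holds for both marginal and joint privacy, and for every $\delta\le\alpha$. For $\alpha\le\min\{\varepsilon,R^{-4}\}$ and $R\ge2$, Theorems 2 and 3 determine the price of local privacy within a factor $O(\ln(1/\alpha))$.

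## VIII. CONCLUDING REMARKS AND FUTURE WORK

The algorithms of [15] reach the optimum without collecting the utility functions. Our lower bounds show that no modification of them can stay near the optimum on all networks while keeping those functions differentially private. For privacy from other receivers, a single link is already the worst large network, up to a constant factor.

The examples use a heavily contended link, and some contention is necessary. If every link has capacity at least a fraction $\pi$ of the number of groups crossing it, then giving every receiver the rate $\pi$ is perfectly private and has price at most $1/\pi$.

Several questions remain open. A logarithmic gap separates our bounds for local privacy. Our algorithm assumes zero minimum rates and many more receivers than links. It also optimizes over a whole multicast tree in each stage, and we do not claim that it is scalable in the sense of [15]. It would be useful to attain the same price with only a constant amount of state for each branch.

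## REFERENCES

[1] S. Agrawal and N. R. Devanur, "Fast algorithms for online stochastic convex programming," *Proc. SODA*, 2015.

[2] A. Beimel, K. Nissim and E. Omri, "Distributed private data analysis: Simultaneously solving how and what," *Proc. CRYPTO*, 2008.

[3] V. Cohen-Addad, Y. Esencayi, C. Fan, M. Gaboardi, S. Li and D. Wang, "On facility location problem in the local differential privacy model," *Proc. AISTATS*, 2022.

[4] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," *Proc. TCC*, 2006.

[5] Y. Esencayi, M. Gaboardi, S. Li and D. Wang, "Facility location problem in differential privacy model revisited," *Proc. NeurIPS*, 2019.

[6] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon, "Individualized privacy accounting via subsampling with applications in combinatorial optimization," *Proc. ICML*, 2024.

[7] A. Gupta, A. Kumar, M. Pál and T. Roughgarden, "Approximation via cost sharing: Simpler and better approximation algorithms for network design," *J. ACM*, vol. 54, 2007.

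[8] A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar, "Differentially private combinatorial optimization," *Proc. SODA*, 2010.

[9] J. Hsu, Z. Huang, A. Roth, T. Roughgarden and Z. S. Wu, "Private matchings and allocations," *Proc. STOC*, 2014.

[10] J. Hsu, Z. Huang, A. Roth and Z. S. Wu, "Jointly private convex programming," *Proc. SODA*, 2016. arXiv:1411.0998.

[11] Z. Huang and X. Zhu, "Near optimal jointly private packing algorithms via dual multiplicative weight update," *Proc. SODA*, 2018. arXiv:1905.00812.

[12] Z. Huang and X. Zhu, "Scalable and jointly differentially private packing," *Proc. ICALP*, 2019. arXiv:1905.00767.

[13] M. Joseph, J. Mao, S. Neel and A. Roth, "The role of interactivity in local differential privacy," *Proc. FOCS*, 2019.

[14] S. Kannan, J. Morgenstern, R. Rogers and A. Roth, "Private Pareto optimal exchange," *Proc. ACM EC*, 2015.

[15] K. Kar, S. Sarkar and L. Tassiulas, "Optimization based rate control for multirate multicast sessions," *Proc. IEEE INFOCOM*, 2001.

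[16] K. Kar, S. Sarkar and L. Tassiulas, "A scalable low-overhead rate control algorithm for multirate multicast sessions," *IEEE J. Selected Areas in Communications*, vol. 20, 2002.

[17] M. Kearns, M. Pai, A. Roth and J. Ullman, "Mechanism design in large games: Incentives and privacy," *Proc. ITCS*, 2014.

[18] G. S. Paschos, C.-P. Li, E. Modiano, K. Choumas and T. Korakis, "In-network congestion control for multirate multicast," *IEEE/ACM Trans. Networking*, vol. 24, 2016.
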